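# The Compatibility Gap of a Selection Diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical transportability reads its verdict off a selection diagram. Model-level transportability, introduced by Felekis, Giampouras, Zennaro and Damoulas, asks for one Markov kernel that carries a whole family of source interventional laws to the target. Its existing characterisations take two fully specified models as input. We ask what the diagram alone says about it. For two queries in any semi-Markovian diagram, we give a complete graphical criterion for a common kernel to exist in every compatible pair of models. Applied pair by pair, the criterion remains complete for Markovian diagrams, for full interventional consistency, and for families that share an outcome set and include the observational regime. In the last case, a kernel is guaranteed exactly when one adjustment formula transports all the queries. For unrestricted families the question is coNP-hard. We then measure the failure. In a Markovian diagram, the worst-case total variation error of the best kernel is exactly $1-1/\chi^*$, where $\chi^*$ is a fractional chromatic number determined by the diagram and the queries. For every diagram on $d$ nodes and every family, the same formula holds to within $d/(n+1)$ if the kernel may inspect $n\ge2$ source units.

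## 1 Introduction

A hospital network has records from several arms of a therapy trial and from a usual-care cohort. A second region wants to convert them into records representative of its own population. It asks for a single conversion rule, applied to each patient without reference to the arm. Sometimes this is easy: if only the recovery mechanism differs and nothing is confounded, one keeps the patient's history and redraws the recovery. Sometimes it is impossible, even though the regional effect of every treatment can be calculated. The analyst would like to tell these situations apart before any data arrive.

For the effects themselves, *causal transportability* provides such a test. A selection diagram marks the mechanisms that may differ (Pearl and Bareinboim, 2011), and a complete algorithm decides from it whether a query has a transport formula (Bareinboim and Pearl, 2012). Recent work extends this to partially oriented graphs (Teh, 2026).

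The conversion rule is the subject of Felekis et al. (2026). Building on exact transformations (Rubenstein et al., 2017), they call two models *interventionally consistent* if one kernel aligns their interventional laws. They also define a relaxation to selected marginals, and a *constructive* strengthening in which the kernel acts on each district separately. They characterise constructive kernels for a given pair of models. They observe that every query may be transportable although no common kernel exists, and name this the *compatibility gap*. They do not ask which diagrams have a gap or how large it can be. These are our questions.

For a fixed pair of models, the existence of a common kernel is Blackwell's (1953) comparison of experiments. The least error is Le Cam's (1964) deficiency, which Akdemir (2025) applies to transfer learning. The closest graphical results are the complete adjustment criteria of Shpitser et al. (2010) and Correa et al. (2019). Those decide the validity of a formula of prescribed shape, whereas a negative answer here must exclude every kernel, including kernels tailored to the two models. Our contributions are as follows.

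- **A complete criterion for two queries** (Section 4.1). In any diagram there are exactly two obstructions, one directed and one due to confounding.
- **Complete criteria for families** (Sections 4.2 and 4.3). Checking pairs suffices in the three settings listed in the abstract. With the observational regime present, we also determine when a constructive kernel is guaranteed.
- **The limit of such criteria** (Section 4.4). In general, minimal obstructions are arbitrarily large and the decision problem is coNP-hard.
- **The size of the gap** (Section 5). We compute it exactly for Markovian diagrams, for linear additive-noise models, and for full consistency over all intervention values. For all diagrams and families, we compute it up to a term that vanishes with the number of source units.

## 2 Background

### 2.1 Structural causal models

Let $\mathcal G$ be an acyclic directed mixed graph on $V=[d]$. Its *districts* are the connected components of its bidirected edges, and it is *Markovian* if it has no such edges. A selection diagram $\mathcal G^\sigma$ consists of $\mathcal G$ and a set $\mathcal K\subseteq V$ of *shifted* nodes.

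**Definition 1 (Compatible pair).** A compatible pair consists of a source model and a target model,
$$X_i=f_i^\alpha(X_{\mathrm{PA}(i)},U),\qquad \alpha\in\{s,t\},$$
on the same finite state spaces, with $f_i^s=f_i^t$ for $i\notin\mathcal K$. The vector $U$ has independent, finitely valued components and the same law in both models. Two nodes may read a common component only if they are joined by a bidirected edge.

A change in the private noise of a shifted node can be absorbed into its structural function.

### 2.2 Queries and kernels

A *query* $q$ consists of an intervention $\mathrm{do}(X_{J_q}=a_q)$ and an output set $O_q\subseteq V$. We write $X^{\alpha,q}(u)$ for the solution of model $\alpha$ under this intervention and $P_\alpha^q$ for its law. The observational law is $P_\alpha$.

A state $x$ is *consistent* with $q$ if $x_{J_q}=a_q$. Two queries $p,q$ *overlap* if $a_p$ and $a_q$ agree on $J_p\cap J_q$. Throughout, $\mathcal Q$ is a nonempty finite family of queries, and the state spaces range over all finite sets containing the values that $\mathcal Q$ names.

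A Markov kernel $K$ is a *common kernel* if
$$\pi_{O_q\#}(P_s^qK)=\pi_{O_q\#}P_t^q\qquad\text{for all }q\in\mathcal Q .$$
This is the $\mathcal Q$-restricted consistency of Felekis et al. We allow $O_q$ to meet $J_q$, so that taking every $O_q=V$ gives their interventional consistency.

## 3 Model-level transportability as a property of the diagram

### 3.1 Guarantees and the gap

The central question is the following.

> *When does a selection diagram force a common kernel to exist, and how well can the best kernel do when it does not?*

**Definition 2 (Gap).** The diagram *guarantees* $\mathcal Q$ if every compatible pair has a common kernel. Its *gap with $n$ units* is
$$\Gamma_n=\sup_{\text{pairs}}\ \inf_K\ \max_{q\in\mathcal Q}\ \mathrm{TV}\Big(\pi_{O_q\#}\big((P_s^q)^{\otimes n}K\big),\ \pi_{O_q\#}P_t^q\Big),$$
where $K$ maps $n$ source states to one state and $\mathrm{TV}$ takes values in $[0,1]$.

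The infimum is attained, so $\mathcal Q$ is guaranteed exactly when $\Gamma_1=0$.

**Remark 1 (Positivity).** The inner infimum is continuous in the laws. We may therefore replace the value of each non-intervened node by a uniform one with small probability, independently across nodes. Hence $\Gamma_n$ is unchanged if both observational laws are required to be strictly positive.

### 3.2 Traces and conflicts

Paths of length zero are allowed. For $O\subseteq V$, let $A_q(O)$ be the set of nodes on directed paths that end in $O$ and avoid $J_q$. The *trace* $T_q(O)$ is the set of nodes on those of these paths that start in $\mathcal K$. For $T\subseteq A$, let $\mathrm{Dis}_A(T)$ be the set of nodes joined to $T$ by a bidirected path inside $A$. We abbreviate
$$A_q=A_q(O_q),\qquad T_q=T_q(O_q),\qquad E_q=\mathrm{Dis}_{A_q}(T_q).$$

Let $g_T(x,u)$ be the state that equals $x$ outside $T$ and solves the *target* equations on $T$. We use three elementary facts.

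- **(F1)** For $y\in O$, the trace $T_q(y)$ is the set of ancestors of $y$ in the subgraph induced by $T_q(O)$, and is empty if $y\notin T_q(O)$. Hence $g_{T_q(O)}(x,u)_y=g_{T_q(y)}(x,u)_y$. Also, $T_p(O)=T_q(O)$ if and only if $T_p(y)=T_q(y)$ for all $y\in O$.
- **(F2)** The set $O$ and all parents of $A_q(O)$ lie in $A_q(O)\cup J_q$. No node of $A_q(O)\setminus T_q(O)$ is shifted or has a parent in $T_q(O)$.
- **(F3)** $X_O^{t,q}(u)=g_{T_q(O)}\big(X^{s,q}(u),u\big)_O$.

The first two follow by concatenating paths. The third follows from (F2), which shows that the two solutions agree on $(A_q(O)\setminus T_q(O))\cup J_q$.

**Definition 3 (Conflict).** Let $p,q$ overlap and put $O=O_p\cap O_q$. They have a *directed conflict* if $T_p(O)\ne T_q(O)$. They have a *confounded conflict* if these traces equal a common set $T$ and
$$\mathrm{Dis}_{A_p(O)\cup A_q(O)}(T)\ \cap\ (J_p\cup J_q)\ne\emptyset .$$
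Queries that do not overlap have no conflict.

Both conditions can be tested in linear time.

### 3.3 Two constructions

For $S\subseteq V$, define the event
$$F_S(x)=\{u:\ f_i^s(x_{\mathrm{PA}(i)},u)=x_i\text{ for all }i\in S\}.$$
For $T\subseteq E$, the *regeneration kernel* $R_{T,E}$ draws $\hat U$ from the law of $U$ given $F_{E\setminus T}(x)$ and returns $g_T(x,\hat U)$. If that event is null, it draws $\hat U$ unconditionally. This is counterfactual abduction (Balke and Pearl, 1994) from part of the evidence. Its analysis uses the independence between districts exploited by Tian and Pearl (2002).

**Lemma 1 (Domination).** Let $T=T_q(O)$, let $A\supseteq A_q(O)$ and put $E=\mathrm{Dis}_A(T)$. Let $a$ be an assignment to $J\supseteq J_q$ that extends $a_q$. Suppose that no node of $A\setminus T$ has a parent in $T$, that all parents of $A$ lie in $A\cup J$, and that $E\cap J=\emptyset$. Then, for every $y$,
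$$\sum_{x:\,x_J=a}P_s^q(x)\,R_{T,E}(X_O=y\mid x)\ \le\ P_t^q(X_O=y).\tag{1}$$
If $J=J_q$, equality holds.

*Proof.* Put $C=E\setminus T$, $B=A\setminus(T\cup J)$ and $S=A\setminus(T\cup J_q)$. Then $C\subseteq B\subseteq S\subseteq B\cup J$. By the hypotheses and (F2), the events $F_C(x)$, $F_S(x)$ and $G(x)=\{u:g_T(x,u)_O=y\}$ depend on $x$ only through $z=x_{B\cup J}$. Let $z$ range over assignments with $z_J=a$.

No node of $S$ is intervened on, so $P_s^q(X_{B\cup J}=z)\le\Pr(F_S(z))$. The events $F_C(z)$ and $G(z)$ depend on the components of $U$ read by $E$. The event $F_{S\setminus C}(z)$ depends on those read by $A\setminus E$. These two sets of components are disjoint. The left side of (1) is therefore at most
$$\sum_z\Pr(F_S(z))\Pr\big(G(z)\mid F_C(z)\big)=\sum_z\Pr\big(F_S(z)\cap G(z)\big),$$
where terms with $\Pr(F_C(z))=0$ vanish.

The events $F_S(z)$ are disjoint, since the equations on $B$ determine $z_B$ recursively from $a$ and $u$. If $u\in F_S(z)$, then $X^{s,q}(u)$ agrees with $z$ on $(A_q(O)\setminus T)\cup J_q$, by (F2). If also $u\in G(z)$, then (F3) gives $X_O^{t,q}(u)=y$. This proves (1). When $J=J_q$, both sides sum to one over $y$. ∎

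The second construction makes the source uninformative about the intervention, while the target displays its trace.

**Lemma 2 (Trace pair).** For any assignment $z$ to $V$ there is a compatible pair with the following property. For every query $q$ consistent with $z$, we have $P_s^q=\delta_z$, and each $X_y^{t,q}$ is a constant that encodes $T_q(y)$.

*Proof.* Let the states of node $i$ be the subsets of $V$, with the empty set renamed $z_i$. Add any other named values as states that children read as empty. In both models, node $i$ returns the empty set if all its parents are empty. Otherwise it returns the union of $\{i\}$ and its parents' values. The only exception is that a shifted node in the target always returns this union. Induction along a topological order gives the claim. ∎

## 4 Characterising Guaranteed Model-level Transportability

### 4.1 Two queries

**Theorem 3 (Complete criterion for two queries).** A selection diagram guarantees $\{p,q\}$ if and only if $p$ and $q$ have no conflict.

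*Proof (sketch).* On states consistent with both queries we regenerate. By Lemma 1 this overshoots neither target law, and the missing mass can be supplied from states that reveal the intervention. A directed conflict is witnessed by Lemma 2. For a confounded conflict, we place bits with rapidly growing biases along a bidirected path. The two regimes then explain one source state by opposite values of every bit, and no output distribution is acceptable to both. The full proof is in Appendix A. ∎

**Remark 2.** The union in Definition 3 matters. Take $W\to Z\to Y$, $B\to X\to Y$ and $Y\leftrightarrow W\leftrightarrow B\leftrightarrow X$, with $Y$ the only shifted node and the only output. For $p=\mathrm{do}(X=0)$ and $q=\mathrm{do}(Z=0)$, the sets $E_p=\{W,Y\}$ and $E_q=\{Y\}$ contain no intervened node. The queries nevertheless conflict, through a path that lies in neither ancestor set alone.

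### 4.2 The Markovian setting

Let $I$ be a set of pairwise overlapping queries with no directed conflict. Define $h_I(x,u)_y=g_{T_p(y)}(x,u)_y$, using any $p\in I$ with $y\in O_p$. If there is no such $p$, put $h_I(x,u)_y=x_y$. By (F1), the choice of $p$ is immaterial, and
$$h_I(x,u)_{O_q}=g_{T_q}(x,u)_{O_q}\qquad(q\in I).\tag{2}$$

**Theorem 4 (Markovian criterion).** Suppose that $E_q=T_q$ for all $q\in\mathcal Q$, as holds in every Markovian diagram. Then $\mathcal Q$ is guaranteed if and only if it contains no directed conflict.

*Proof.* Necessity follows from Theorem 3. Conversely, given $x$, let $I$ be the set of queries consistent with $x$. Return $h_I(x,\hat U)$ for a fresh copy $\hat U$ of $U$. By (2), on states consistent with $q$ this has the same $O_q$-marginal as $R_{T_q,T_q}$. Apply Lemma 1 with $A=A_q$ and $J=J_q$. ∎

### 4.3 Semi-Markovian extension

Interventions may split districts, and the districts need not admit a topological order.

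**Theorem 5 (Semi-Markovian criteria).** In both settings below, $\mathcal Q$ is guaranteed if and only if it contains no conflict.

1. Suppose $O_q=V$ for all $q$. An equivalent condition is that $E_p=E_q$ whenever $p$ and $q$ overlap.
2. Suppose all queries have the same output set $O$ and one of them, denoted $\emptyset$, is observational. An equivalent condition is that no $J_q$ meets $E_\emptyset$.

*Proof.* A guaranteed family has no conflict, by Theorem 3. We show that this implies the stated condition, and that the condition gives a kernel.

(1) Here $A_q=V\setminus J_q$. Suppose $p,q$ overlap without conflict. The set $\mathrm{Dis}_{A_p\cup A_q}(T_p)$ then lies in $A_p\cap A_q$, so it equals both $E_p$ and $E_q$.

The set $E_q$ determines $T_q$, which consists of the descendants of $\mathcal K\cap E_q$ in the subgraph induced by $E_q$. Under the stated condition, all queries consistent with a state $x$ therefore share one kernel $R_{T_q,E_q}$. Use that kernel at $x$, and apply Lemma 1 with $A=A_q$ and $J=J_q$.

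(2) Every $q$ overlaps $\emptyset$, and $A_q\subseteq A_\emptyset$. Absence of conflict thus gives $J_q\cap E_\emptyset=\emptyset$. This condition implies $T_q=T_\emptyset$. Lemma 1 with $A=A_\emptyset$ and $J=J_q$ then shows that $R_{T_\emptyset,E_\emptyset}$ is a common kernel. ∎

**Corollary 6 (Guaranteed transport is adjustment).** In setting (2), $\mathcal Q$ is guaranteed if and only if there is a set $B\subseteq V$ such that every compatible pair with $P_t>0$ satisfies
$$P_t^q(X_O=y)=\sum_bP_t(X_O=y\mid X_B=b)\,P_s^q(X_B=b)\qquad(q\in\mathcal Q).\tag{3}$$
In that case one may take $B=A_\emptyset\setminus T_\emptyset$.

*Proof.* Formula (3) exhibits a common kernel for positive pairs, which suffices by Remark 1.

Conversely, take the stated $B$ and drop the subscript $\emptyset$. By (F2), the target observational event $\{X_B=x_B\}$ equals $F_B(x)$, and on it $X_O=g_T(x,U)_O$. The factor $F_{B\setminus E}(x)$ is independent of the components read by $E$. Hence $P_t(X_O=y\mid X_B=x_B)=R_{T,E}(X_O=y\mid x)$, and the proof of Theorem 5 gives (3). ∎

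In this setting, then, a guarantee from the diagram never reaches a query that classical transportability misses. The inclusion is strict. Consider the front-door diagram $X\to M\to Y$, $X\leftrightarrow Y$, with $\mathcal K=O=\{Y\}$. The effect of $X$ is identified from $P_t$ alone, but $X\in E_\emptyset$.

A kernel is *constructive* if it is a product over districts and is the identity on each district that misses $\mathcal K$. Call the other districts shifted.

**Proposition 7 (Constructive criterion).** Suppose $O_q=V$ for all $q$ and the observational query is present. Let $D$ be the union of the shifted districts. Every compatible pair has a constructive common kernel if and only if:

1. no $J_q$ meets $D$;
2. $D$ contains every descendant of $\mathcal K$;
3. no directed edge enters a shifted district from another district.

*Proof.* Condition (2) gives $E_\emptyset=D$. The kernel $R_{T_\emptyset,D}$ is then common by (1), and factorises over districts by (3).

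Condition (1) is necessary by Theorem 5, since $D\subseteq E_\emptyset$. Condition (2) is necessary because every descendant of $\mathcal K$ changes value in the trace pair.

Suppose (3) fails at an edge $v\to w$. Choose a bidirected path $w_0,\dots,w_\ell=w$ with $w_0\in\mathcal K$. Let $X_v,U_1,\dots,U_\ell$ be independent fair bits, and write $U_0=0$ and $U_{\ell+1}=X_v$. Set $X_{w_k}=U_k\oplus U_{k+1}$, except that $X_{w_0}=0$ in the source. Keep all other nodes constant. In the source, the district of $w$ is independent of the remaining coordinates, and a product kernel preserves this. In the target, the parity along the path equals $X_v$. ∎

### 4.4 Unrestricted families

**Theorem 8 (Hardness).** Deciding whether a selection diagram guarantees a family is coNP-hard, even for families without conflicts. For every $k$, some family is not guaranteed although all its subfamilies of size at most $k$ are.

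The proof, in Appendix B, uses a cycle of marginal constraints in the manner of Vorob'ev (1962). The cycle closes at some source state exactly when a given formula is satisfiable.

## 5 Approximate Model-level Transportability

### 5.1 A fractional colouring formula

The *fractional chromatic number* $\chi_f(H)$ is the least $c$ for which some random independent set of $H$ contains each vertex with probability at least $1/c$. For an assignment $z$, let $H_z$ be the graph of directed conflicts among the queries consistent with $z$. Put
$$\chi^*=\max_z\chi_f(H_z),\qquad r=\Big|\bigcup_{q\in\mathcal Q}J_q\Big|,$$
where the maximum is over assignments consistent with at least one query.

**Theorem 9 (Size of the gap).** For every selection diagram and every family:

1. $\Gamma_n\ge1-1/\chi^*$ for all $n\ge1$.
2. Equality holds for all $n\ge1$ if $E_q=T_q$ for every $q$, and in particular if the diagram is Markovian.
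3. $\displaystyle\Gamma_n\le1-\frac1{\chi^*}+\frac r{\chi^*(n+1)}$ for all $n\ge2$.

*Proof.* (1) Take the trace pair at a maximising $z$. Under every query consistent with $z$, the kernel receives the same input. Let $X'$ be its output, and let $I$ be the set of those queries with $X'_{O_q}=X_{O_q}^{t,q}$. By (F1), $I$ is independent in $H_z$. So some $q$ has $\Pr(q\in I)\le1/\chi^*$, and its error is $1-\Pr(q\in I)$.

(2) One unit suffices. Given $x$, draw an independent set $I$ of $H_x$ that contains each vertex with probability at least $1/\chi^*$. Return $h_I(x,\hat U)$, with $\hat U$ fresh. By (2) and Lemma 1,
$$\pi_{O_q\#}(P_s^qK)\ \ge\ \tfrac1{\chi^*}\,\pi_{O_q\#}P_t^q$$
pointwise, which gives the bound.

(3) Given $x^1,\dots,x^n$, let $S$ be the set of coordinates in $\bigcup_qJ_q$ on which all $n$ units agree. Draw $I$ from $H_{x^1}$ as above, and draw a fresh $\hat U$. Let $\hat x$ be the *source* solution at $\hat U$ under $\mathrm{do}(X_S=x_S^1)$. Return $h_I(\hat x,\hat U)$.

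Suppose the true query is $q$, so that $J_q\subseteq S$. Then $x^{n+1}=X^{s,q}(\hat U)$ is one more independent source unit. For $n\ge2$, at most one of $n+1$ values can differ from all the others while those others agree. Exchangeability and a union bound over the $r$ coordinates give
$$\Pr(x_S^{n+1}\ne x_S^1)\le r/(n+1).$$
Outside this event, $x^{n+1}$ solves the equations that define $\hat x$, so $\hat x=x^{n+1}$. If also $q\in I$, then (2) and (F3) show that the output on $O_q$ equals $X_{O_q}^{t,q}(\hat U)$, which has the target law. This coupling succeeds with probability at least $(1-r/(n+1))/\chi^*$. ∎

Directed conflicts thus cost the same however much source data the kernel sees. The additional cost of confounding, including the obstructions of Theorem 8, is at most $r/(n+1)$ for $n\ge2$.

**Remark 3 (Every graph occurs).** Given a graph $H$, create a shifted root $D_v$ for each vertex, and a node $Y_{vw}$ with parents $D_v,D_w$ for each edge. Let query $v$ set $D_v=0$ and output the children of $D_v$. The directed conflicts are exactly the edges of $H$. A five-cycle, for example, gives gap $3/5$. Computing $\chi_f$ is NP-hard (Lund and Yannakakis, 1994). So computing the Markovian gap is NP-hard, although testing whether it vanishes is easy.

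**Remark 4 (The order $1/n$ is sharp).** Take $X\to Y$, $X\leftrightarrow Y$ and $\mathcal K=\{Y\}$. Query $Y$ observationally and under $\mathrm{do}(X=0)$, so that $\chi^*=1$. Let $X=U\sim\mathrm{Bernoulli}(1/n)$, with $Y=0$ in the source and $Y=X\oplus U$ in the target. Suppose a kernel returns $Y\ne0$ with probability $k$ on the all-zero batch. Its two errors are at least $k(1-1/n)^n\ge k/4$ and $1/n-k$. Hence $\Gamma_n\ge1/(5n)$ for $n\ge2$.

### 5.2 Full consistency over all intervention values

With one unit, confounding can cost as much as a directed conflict. Let $\mathcal J$ be a nonempty family of subsets of $V$. For each compatible pair, let the queries be $\mathrm{do}(X_J=a)$, for all $J\in\mathcal J$ and all values $a$, with output set $V$. The sets $T_q$ and $E_q$ depend only on $J$, and we write them $T_J$ and $E_J$.

**Theorem 10 (Gap of interventional consistency).** If the sets $E_J$, $J\in\mathcal J$, take exactly $m$ distinct values, then $\Gamma_1=1-1/m$.

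The proof is in Appendix C. It adapts the parity constructions used for hedges (Shpitser and Pearl, 2006).

### 5.3 Linear additive-noise models

**Proposition 11.** In Definition 2, take the supremum instead over pairs $X=c^\alpha+W^\alpha X+U$ on $\mathbb R^d$. Here $W^\alpha$ is supported on the directed edges, the noise law is common and possibly degenerate, and $(c^\alpha,W^\alpha)$ changes only in the rows of $\mathcal K$. Then $\Gamma_1=1-1/\chi^*$ for every diagram and every family.

*Proof.* The residual $u(x)=x-c^s-W^sx$ equals the true noise at every non-intervened node. Draw $I$ as in Theorem 9 and return $h_I(x,u(x))$. By (2) and (F3), this equals $X^{t,q}(U)$ on $O_q$ whenever $q\in I$, which gives the upper bound.

For the lower bound, take $U=0$ and algebraically independent edge weights, common to both models. Choose $c^s$ so that the source solution is a maximising $z$, and add one to the intercepts in $\mathcal K$ for the target. For $q$ consistent with $z$, the difference $X_y^{t,q}-z_y$ is the sum, over directed paths from $\mathcal K$ to $y$ avoiding $J_q$, of the products of their edge weights. It determines that set of paths, and hence $T_q(y)$. The proof of Theorem 9(1) now applies. ∎

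### 5.4 The benchmark diagrams

The table applies our nonparametric results to the diagrams and intervention lists of Felekis et al., with $O_q=V$.

| Diagram | $E_\emptyset$ | Intervened nodes | Conflict | $\Gamma_1$ |
|---|---|---|---|---|
| ATE | $X,Y$ | $X$ | confounded | positive |
| ATCE | $Z,X,Y$ | $X$ | directed | $1/2$ |
| LiLUCAS | LC, Co, Fa | Sm, Ge | none | $0$ |
| Portland | $Z,X,Y$ | $X$ | directed | $1/2$ |

The last three diagrams are Markovian, so all their queries are classically transportable. By Proposition 7, none of the four guarantees a constructive kernel. The linear ATE model does have an exact map, $Y\mapsto Y+(\beta_t-\beta_s)X$, but it owes this to its functional form, as Proposition 11 explains.

## 6 Conclusion

Model-level transportability admits graphical criteria of the same kind as query-level transportability. Two queries can fail to share a kernel in exactly two ways. The shift may reach their common outputs by different routes, or a bidirected path through the ancestors of those outputs may link the routes to an intervened node. The first obstruction has an exact price, given by fractional colouring. The second fades at rate $1/n$ with the number of source units and disappears in linear additive-noise models with a common noise law.

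**Limitations.** The gap is a worst case, and a particular pair of models may do much better. The kernel may depend on both models, so its existence does not in general make it identifiable; Corollary 6 is a case where it does. Outside Section 5.3 the state spaces are finite.

**Future work.** Theorem 8 rules out a polynomial-time criterion for all families unless P = NP, but we do not know the exact complexity of that problem. We also leave open the case of three or more confounded queries with a common proper output set and no observational regime.

## Appendix A. Proof of Theorem 3

Put $O=O_p\cap O_q$, $J=J_p\cup J_q$ and $A=A_p(O)\cup A_q(O)$.

### A.1 Sufficiency

Let $\Omega$ be the set of states consistent with both queries. If $\Omega$ is nonempty, the queries overlap. They then have a common trace $T$, and $E=\mathrm{Dis}_A(T)$ avoids $J$. On $\Omega$, generate $X_O$ from $R_{T,E}$.

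By (F2), Lemma 1 applies to each query, with the joint assignment on $J$. So, for $e\in\{p,q\}$, the measure
$$\nu_e(y)=P_t^e(X_O=y)-\sum_{x\in\Omega}P_s^e(x)\,R_{T,E}(X_O=y\mid x)$$
is nonnegative and has mass $P_s^e(\Omega^c)$. This also holds, with an empty sum, when $\Omega$ is empty.

On states consistent with $e$ alone, generate $X_O$ from the normalisation of $\nu_e$, or arbitrarily if $\nu_e=0$. The $O$-marginal is now correct under both queries. Finally, for each $e$, draw $X_{O_e\setminus O}$ from $P_t^e(\cdot\mid X_O)$. These two sets of coordinates are disjoint, so the result is a common kernel. All remaining choices are arbitrary.

### A.2 Necessity

For a directed conflict, take the trace pair at an assignment consistent with both queries. The two source laws coincide, while the target $O$-marginals differ by (F1).

Now suppose there is a confounded conflict with trace $T$. Choose a shortest bidirected path $w_0,\dots,w_\ell$ in $A$ from $T$ to $J$. Then $\ell\ge1$, and $w_\ell$ is its only node in $J$. By symmetry assume $w_\ell\in A_p(O)$, so that $w_\ell\in J_q\setminus J_p$. Define
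$$L=\{k\in[\ell]:w_k\in A_p(O)\},\qquad L'=[\ell]\setminus L .$$
Then $\ell\in L$, and $w_k\in A_q(O)$ for every $k\in L'$.

**The models.** Fix $\varepsilon>0$ with $2^{\ell+1}\varepsilon^2<1$. For $k\in[\ell]$, let $U_k$ be a bit shared by $w_{k-1}$ and $w_k$. The bits are independent, with odds
$$\frac{\Pr(U_k=1)}{\Pr(U_k=0)}=\begin{cases}\varepsilon^{2^k},&k\in L,\\ \varepsilon^{-2^k},&k\in L'.\end{cases}$$
Let $\mu$ be their joint law, and write $U_{\ell+1}=1$.

The state of a node is a set of messages from $\{\mathsf s,\star,1,\dots,\ell\}$. At nodes of $J$, the empty set is renamed as the intervention value. Each node takes the union of its parents' messages and then adds messages by the following rules:

- In the target, a shifted node adds $\mathsf s$.
- The node $w_0$ adds $\star$ if it holds $\mathsf s$ and $U_1=1$.
- For $k\in[\ell]$, the node $w_k$ adds $k$ if $U_k\ne U_{k+1}$.

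This is a compatible pair. Let $z$ be the state in which every node is empty. Then
$$P_s^p(z)=\mu(\mathbf 1),\qquad P_s^q(z)\ge\mu(\mathbf 0).$$
In the target under $e\in\{p,q\}$, message $\star$ appears in $X_O$ exactly when $U_1=1$, because $w_0\in T$. Message $k$ appears exactly when $U_k\ne U_{k+1}$ and $w_k\in A_e(O)$.

**The contradiction.** Suppose $K$ is a common kernel, and let $\kappa$ be the $O$-marginal of $K(\cdot\mid z)$. Then
$$P_s^e(z)\,\kappa\le\pi_{O\#}P_t^e\qquad(e\in\{p,q\}).\tag{4}$$
Ignore the message $\mathsf s$, and divide the outputs into three classes.

*Outputs containing a message in $L'$.* These are impossible under $p$, so they have $\kappa$-mass zero.

*Outputs containing no message.* Under $p$, these require $u_1=0$ and $u_k=u_{k+1}$ for all $k\in L$. Let $k$ be the largest index with $u_k=0$. Then $u_{k+1}=1$, so $k\in L'$, and
$$\frac{\mu(u)}{\mu(\mathbf 1)}\le\varepsilon^{\,2^k-\sum_{1\le j<k}2^j}=\varepsilon^2 .$$
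By (4), this class has $\kappa$-mass at most $2^\ell\varepsilon^2$.

*All other outputs.* Under $q$, these require $u_k=u_{k+1}$ for all $k\in L'$. They also require $u\ne\mathbf 0$, since $w_\ell$ is intervened on. Let $k\le\ell$ be the largest index with $u_k=1$. Either $k=\ell$ or $u_{k+1}=0$, and in both cases $k\in L$. The same calculation gives $\mu(u)/\mu(\mathbf 0)\le\varepsilon^2$. By (4), this class also has $\kappa$-mass at most $2^\ell\varepsilon^2$.

The total mass of $\kappa$ is therefore at most $2^{\ell+1}\varepsilon^2<1$, a contradiction. ∎

## Appendix B. Proof of Theorem 8

Take a CNF formula with clauses $c_1,\dots,c_m$, where $m\ge3$. Represent its variables by a vector $D$ of isolated, unshifted nodes. Add unshifted nodes $X,W$ with $X\to W$ and $X\leftrightarrow W$, and shifted nodes $Y_0,\dots,Y_m$. Make $\{W,Y_0,\dots,Y_m\}$ a bidirected clique.

For a literal $\lambda$, let $\mathrm{do}(\lambda)$ set its variable so that $\lambda$ is true. The queries are:

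- the observational query with output $\{W,Y_0\}$;
- $\mathrm{do}(\lambda)$ with output $\{Y_{i-1},Y_i\}$, for each $i\in[m]$ and $\lambda\in c_i$;
- $\mathrm{do}(X=0)$ with output $\{Y_m\}$;
- $\mathrm{do}(X=0)$ with output $\{W\}$.

If distinct queries are required to have distinct interventions, let each also set an isolated variable of its own. This does not affect the argument.

*Suppose the formula is satisfiable.* Hold $D$ constant at a satisfying assignment. For independent fair bits $U_1,U_2$, set
$$X=U_1,\qquad W=U_2\,\mathbf 1\{X=U_1\},$$
with every $Y_i=0$ in the source and every $Y_i=U_2$ in the target. The source observational law is supported on four states, and intervening on a true literal does not change it. A common kernel must therefore return $W=Y_0=\dots=Y_m$ at each of these states.

The source law under $\mathrm{do}(X=0)$ is supported on a subset of the same states. In that regime, however, the target has $\Pr(W=1)=1/4$ and $\Pr(Y_m=1)=1/2$. So there is no common kernel.

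*Suppose the formula is unsatisfiable.* Take any compatible pair. For each value of $D$, choose a clause $c_i$ with no true literal, counting a non-Boolean value as making both literals false. The kernel keeps $W$ and draws $(Y_0,\dots,Y_{i-1})$ from $P_t(\cdot\mid W)$, arbitrarily where this is undefined. Independently, it draws $(Y_i,\dots,Y_m)$ from $P_t$.

The vector $D$ is independent of $W$, and in every regime $W$ has the same law in both models. In the observational and literal regimes, each of the blocks $(W,Y_0,\dots,Y_{i-1})$ and $(Y_i,\dots,Y_m)$ thus has its target law given $D$. Under $\mathrm{do}(\lambda)$ with $\lambda\in c_j$ we have $i\ne j$, so $Y_{j-1}$ and $Y_j$ lie in one block. Under $\mathrm{do}(X=0)$, the retained $W$ has the correct law. So does the fresh $Y_m$, which is not a descendant of $X$. Hence the family is guaranteed exactly when the formula is unsatisfiable.

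With $i$ fixed, the same kernel serves any subfamily that omits all queries of clause $c_i$. Every subfamily of size less than $m$ is therefore guaranteed, and by Theorem 3 there are no conflicts. Satisfiable formulas with $m>k$ clauses give the last assertion. ∎

## Appendix C. Proof of Theorem 10

As shown in the proof of Theorem 5, $E_J$ determines $T_J$, and $R_{T_J,E_J}$ is exact for every intervention on $J$. The uniform mixture of these $m$ kernels has error at most $1-1/m$.

For the lower bound, fix $N$ and list all $M$ oriented simple bidirected paths $\gamma=(w_0,\dots,w_\ell)$, with $\ell\ge0$. Each node has a flag bit and, for every listed path through it, a register in $\mathbb Z_N$. A node is flagged if one of its parents is flagged or if, in the target, it is shifted.

For each $\gamma$, take new independent uniform variables $U_0,\dots,U_\ell\in\mathbb Z_N$ and put $U_{\ell+1}=0$. The $\gamma$-register of $w_k$ is $U_k-U_{k+1}$, except that $U_0$ is replaced by zero when $w_0$ is flagged. This defines a compatible pair.

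For each $J$, average over the interventions that set the flags on $J$ to zero and the registers on $J$ to independent uniform values. In the source, no node is flagged and all registers are independent and uniform. The averaged source law $\mu$ is therefore the same for every $J$.

In the target, the flagged nodes are exactly those of $T_J$. The sum of the registers of $\gamma$ is zero if $\gamma$ starts in $T_J$ and avoids $J$, and is uniform otherwise. Let $\hat E(x)$ be the set of last nodes of the paths whose registers sum to zero in $x$. Under the averaged target law, $\hat E=E_J$ with probability at least $1-M/N$.

Suppose $K$ has error at most $\delta$ on every query. Convexity of total variation gives
$$(\mu K)(\hat E=E_J)\ge1-M/N-\delta\qquad(J\in\mathcal J).$$
Among these events, $m$ are pairwise disjoint, so $\delta\ge1-1/m-M/N$. Letting $N\to\infty$ completes the proof. ∎
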